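# Finite Horizon Abstractions of Disturbed Multi-Agent Systems: A Dichotomy Between Completeness and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a finite model of a continuous-time multi-agent system is guaranteed to yield a decentralized controller over a bounded horizon whenever a robust one exists. The network is forward complete, each agent measures itself and its neighbors exactly, and its input and disturbance are additive and range over compact convex sets. Suppose that each agent's input set is wider than its disturbance set in some direction, or that its reflection is a Minkowski summand of the disturbance set. Then a decentralized abstraction with a polynomially small time step is correct and robustly complete, for every graph and every locally Lipschitz coupling. For every other pair of sets, robust synthesis is undecidable. This holds already for a unit horizon and twelve uncoupled single integrators on a fixed directed graph, of which four have that pair and eight are undisturbed. Thus, with Euclidean input bounds, Euclidean disturbance bounds always admit complete abstractions, while componentwise bounds can make synthesis undecidable. On acyclic graphs, a computable time step suffices for all pairs.

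## 1 Introduction

A finite abstraction turns control synthesis for a continuous system into a discrete search [2]. For interconnected systems it is preferable to abstract each component separately, which is often done under small-gain conditions [3]. Boskos and Dimarogonas [1] showed that such conditions are unnecessary over a bounded horizon, for agents with additive inputs that measure their neighbors. Assuming only forward completeness, they derive individual models whose composition is correct, in that every discrete plan can be executed. They list robustness and the role of the graph structure as further directions. They do not address the converse of correctness, namely, whether a task that the agents can accomplish will be found in the discrete model.

With a single controller, this converse is well understood. Liu [4] proved that discrete-time nonlinear systems have computable abstractions which solve every task that is achievable with a prescribed disturbance margin. Complete abstractions of monotone systems are studied in [5]. Bounded-time questions about differential equations also become decidable once a margin is allowed [6].

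With several controllers that hold different information, synthesis is undecidable for unbounded executions [7,8]; see [9] for stochastic continuous-time models and [10] for recent results on discrete-event systems. For finite-state models in discrete time, bounding the horizon restores decidability [11]. One would therefore expect a bounded horizon, bounded reachable sets and a robustness margin together to guarantee complete abstractions.

We show that this expectation is false, and determine exactly for which input and disturbance sets it holds. We take the agents of [1], with their exact measurements and common clock, and give agent $i$ a compact convex input set $V_i$ and an additive disturbance in a compact convex set $W_i$. The agent is *audible* if $V_i$ is wider than $W_i$ in some direction, *mute* if $-V_i$ is a Minkowski summand of $W_i$, and *jammable* otherwise. Our contributions are the following.

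1) If no agent is jammable, an abstraction in which each agent sees only its own and its neighbors' cells is correct and robustly complete, on every graph. The inverse of its time step is polynomial in the data (Theorem 1).

2) On acyclic graphs, the same abstraction is complete for arbitrary agents, with a computable time step (Theorem 2).

3) Every jammable pair $(V,W)$, used together with undisturbed agents, makes robust reachability undecidable over the horizon $[0,1]$ (Theorem 3). For semialgebraic data this yields an exact dichotomy (Theorem 4). The obstruction is that the necessary time step admits no computable bound.

The closest antecedent of Theorem 3 is the undecidability of wait-free tasks, due to Gafni and Koutsoupias [12] and Herlihy and Rajsbaum [13], and applied to asynchronous robots in [14]. We borrow their reduction from the contractibility of loops, and the chains of indistinguishable executions used for lossy links [15]. Those models allow arbitrarily long executions and postulate asynchrony or message loss. Here the agents are synchronous, the horizon is fixed, and the loss must be produced by an additive disturbance of a given shape.

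The positive results use signalling through the plant [16,17], the guides and extremal shift of Krasovskii and Subbotin [18], Pontryagin's geometric difference [19], and prescriptions based on common information [20].

## 2 Preliminaries and Notation

The Euclidean norm on $\mathbb R^n$ is $|\cdot|$, the closed ball of radius $r$ about zero is $B(r)$, and $e_1,\dots,e_n$ is the standard basis. We write $A\pm A':=\{a\pm a':a\in A,\ a'\in A'\}$. The width of a compact set $A$ in the unit direction $p$ is ${\rm wid}_p(A):=\max_{a,a'\in A}p\cdot(a-a')$. Distances in $\mathbb R^{Nn}$ refer to $\|x\|:=\max_i|x_i|$. A *path* is a continuous map $[0,T]\to\mathbb R^{Nn}$, and paths are compared in the uniform distance.

The neighbors of agent $i\in\{1,\dots,N\}$ form the set $\mathcal N_i$, and $\bar{\mathcal N}_i:=\mathcal N_i\cup\{i\}$. The network graph has an edge from $j$ to $i$ when $j\in\mathcal N_i$.

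A *step* is the reciprocal of an integer greater than one. For a step $\delta$, we partition $\mathbb R^n$ into half-open cubes of side $\delta^2/n$. The lowest corner of the cell containing $x$ is its *reference point* $[x]_\delta$, so that $|[x]_\delta-x|\le\delta^2$. Semialgebraic sets and maps are always defined with rational coefficients.

We use two standard facts. The average of a measurable function with values in a compact convex set lies in that set. A set-valued map between Euclidean spaces with compact graph has a Borel selection on its domain [22].

## 3 Problem Formulation

We consider the agents

$$\dot x_i=f_i(x)+v_i+w_i,\qquad x_i\in\mathbb R^n,\quad v_i\in V_i,\quad w_i\in W_i. \tag{1}$$

Each $f_i$ is locally Lipschitz and depends only on the $x_j$ with $j\in\bar{\mathcal N}_i$. The sets $V_i$ and $W_i$ are nonempty, compact and convex. They may have empty interior, so underactuated and higher-order agents are included.

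The pair $(V_i,W_i)$ is the *type* of agent $i$. The agents of [1] have types $(B(v_{\max}(i)),\{0\})$, and we call $(B(1),\{0\})$ the *undisturbed type*. The horizon $T$ is a positive integer. The initial states form a compact set $\Omega$, on which $\|x\|\le R$. A *specification* $\Phi$ is any set of paths.

**Assumption 1 (Forward Completeness).** For all measurable $v_i(t)\in V_i$ and $w_i(t)\in W_i+B(1)$, the solutions of (1) exist for all $t\ge0$.

Under this assumption, the solutions that start within distance one of $\Omega$ are uniformly bounded on $[0,T]$ [21, Prop. 5.1]. Projecting the arguments of each $f_i$ onto a large ball leaves these solutions unchanged. Hence we may assume that there are integers $L\ge1$ and $M\ge 2$ with

$$|f_i(x)-f_i(y)|\le L\max_{j\in\bar{\mathcal N}_i}|x_j-y_j|,\qquad |f_i(x)|+|v|+|w|\le M-2 \tag{2}$$

for all $x,y$ and all $v\in V_i$, $w\in W_i$.

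**Definition 1 (Controllers and Margins).** A *controller* has finitely many sampling instants $0=s_0<\dots<s_r=T$. At $s_k$, agent $i$ selects a measurable input $[s_k,s_{k+1})\to V_i$ as an arbitrary function of the histories $x_j|_{[0,s_k]}$, $j\in\bar{\mathcal N}_i$. The controller is *sample-and-hold with period $h$* if $s_k=kh$ and the selected inputs are constant.

For $\eta\in[0,1]$, an *$\eta$-run* is a closed-loop solution that starts within distance $\eta$ of $\Omega$ and has disturbances $w_i(t)\in W_i+B(\eta)$. The controller *enforces $\Phi$ with margin $\eta$* if every path within distance $\eta$ of an $\eta$-run belongs to $\Phi$.

By (2), every run has speed at most $M-1$. No bound is imposed on the memory or the sampling rate of a controller.

Hybrid feedback laws that are uniformly Lipschitz in the states, such as those of [1], are covered up to an arbitrarily small loss of margin. Indeed, freezing their state arguments over short intervals amounts to a small additional disturbance.

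**Problem Formulation.** *Given $\eta\in(0,1]$, derive finite individual agent models such that (i) every decentralized solution of the discrete problem yields a controller that enforces $\Phi$ with margin $0$, and (ii) the discrete problem has a solution whenever some controller enforces $\Phi$ with margin $\eta$. Determine the agent types for which such models can be computed.*

**Definition 2 (Classes of Types).** A type $(V,W)$ is

- *audible, with gap $\gamma>0$*, if ${\rm wid}_p(V)\ge{\rm wid}_p(W)+\gamma$ for some unit vector $p$;
- *mute*, if $W=D-V$ for some compact convex set $D$;
- *jammable*, if it is neither audible nor mute.

The support function of $V-V$ is the width of $V$. Hence a type fails to be audible exactly when $V-V\subset W-W$, that is, when

$$(v+W)\cap(v'+W)\ne\emptyset\qquad\text{for all }v,v'\in V. \tag{3}$$

Mute types satisfy (3), so the three classes are disjoint. For $n=1$, no type is jammable.

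## 4 Individual Discrete Agent Models

The disturbances cannot in general be cancelled, so our models are nondeterministic, unlike those of [1]. As in [1], the transitions of an agent depend only on its own cell and the cells of its neighbors.

**Definition 3 (Transition Systems and Strategies).** Let $\delta$ be a step with $4LM\delta\le1$. The states of agent $i$ are the reference points in $B(R+MT+1)$, and its actions form a finite $\delta$-net contained in $V_i$. Given the states $q_j$, $j\in\bar{\mathcal N}_i$, and an action $a$, there is a transition from $q_i$ to $q_i'$ if and only if

$$(q_i'-q_i)/\delta\in f_i(q)+a+W_i+B(2LM\delta). \tag{4}$$

The product of these systems is denoted by $TS(\delta)$.

A *strategy* selects the action of each agent $i$ from the past and present states of the agents in $\bar{\mathcal N}_i$. A *play* is a sequence $q^0,\dots,q^{T/\delta}$ that follows the transitions under these actions and starts within distance $\delta^2$ of $\Omega$. Its piecewise linear interpolation, with $\bar q(k\delta)=q^k$, is denoted by $\bar q$. The strategy *wins $\Phi$* if, for every play, all paths within distance $M\delta$ of $\bar q$ belong to $\Phi$.

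We call $TS(\delta)$ *$\eta$-complete* if it has a winning strategy for every $\Phi$ that some controller enforces with margin $\eta$.

**Proposition 1 (Correctness and Transfer).** *(i) A strategy that wins $\Phi$ yields a sample-and-hold controller that enforces $\Phi$ with margin $0$.*

*(ii) If a sample-and-hold controller whose period is a multiple of $\delta$ enforces $\Phi$ with margin at least $4LM\delta$, then some strategy wins $\Phi$.*

**Proof.** (i) Apply the strategy to $q_j^k:=[x_j(k\delta)]_\delta$ and hold each action for time $\delta$. Along a $0$-run, $x(t)$ is within $M\delta$ of both $q^k$ and $q^{k+1}$ for $t\in[k\delta,(k+1)\delta]$. Averaging (1) over this interval gives (4), since the error is at most $LM\delta+2\delta\le2LM\delta$. Thus $(q^k)$ is a play, and $x$ is within $M\delta$ of $\bar q$.

(ii) Let each agent feed the interpolated histories to the controller and round the resulting input $v_i$ to an action. By (2) and (4), the interpolation of a play has speed at most $M$. Therefore

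$$\dot{\bar q}_i-f_i(\bar q)-v_i\in W_i+B(2LM\delta+\delta+LM\delta).$$

Hence $\bar q$ is a $4LM\delta$-run of the controller, and all paths within $M\delta$ of it belong to $\Phi$. ∎

Completeness thus reduces to replacing an arbitrary controller by one whose sampling period is known in advance. The difficulty is that a controller may use very fast motions to pass information between the agents.

## 5 Complete Decentralized Abstractions

### 5.1 Networks Without Jammable Agents

**Theorem 1 (Completeness on Every Graph).** *Let Assumption 1 hold, and let every agent be mute, or audible with gap $\gamma\in(0,1]$. For each $\eta\in(0,1]$ there is an explicit step $\delta$ for which $TS(\delta)$ is $\eta$-complete. Its inverse is bounded by a polynomial in $N$, $n$, $L$, $M$, $\log(R+T+1)$, $1/\eta$ and $1/\gamma$.*

**Proof.** Let $\kappa$ enforce $\Phi$ with margin $\eta$, and put $\eta':=\min\{\eta,\gamma\}/4$. We construct a sample-and-hold controller with margin $\eta'$.

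Let $\Delta$ be the largest step with $12LM\Delta\le\eta$. We call $[k\Delta,(k+1)\Delta]$ the $k$th *frame*. For an $\eta'$-run $x$, let $q_j^k:=[x_j(k\Delta)]_\Delta$, with interpolation $\bar q_j$. Each $q_j^k$, or a blank symbol, can be encoded by $b=O(n\log(n(R+MT+1)/\Delta))$ bits. Let the period $h$ be the largest step that divides $\Delta$ and satisfies

$$2N^2bh\le\Delta^2,\qquad 2LMh<\gamma. \tag{5}$$

*Step 1: audible agents relay information.* Let $i$ be audible in the direction $p$, and let $v^+$ and $v^-$ maximize and minimize $p\cdot v$ over $V_i$. To send the bit $1$ from time $t$, the agent applies $v^+$ for one period and $v^-$ for the next. To send $0$, it reverses the order. For the bit $1$, (2) and (5) give

$$p\cdot\big(2x_i(t+h)-x_i(t)-x_i(t+2h)\big)\ge h(\gamma-2\eta')-LMh^2>0.$$

For the bit $0$ the same expression is negative. Every agent that measures $x_i$ therefore decodes the bit, without knowing the value of $f_i$.

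For audible $i$, let $\mathcal H_i$ consist of $i$ and all $j$ that have a directed path to $i$ whose vertices other than $j$ are audible. At the start of frame $k$, each audible agent $i$ enters $q_j^k$, $j\in\bar{\mathcal N}_i$, in a table with $N$ entries. In each of $N$ rounds, it sends its table and merges it with those of its audible neighbors. By (5) this takes time at most $\Delta^2$. Afterwards, $i$ knows $q_j^k$ for all $j\in\mathcal H_i$.

For the rest of the frame, $i$ holds an input $a_i^k\in V_i$, specified in Step 3. Its average input over the frame is within $2M\Delta$ of $a_i^k$. The variation of $f_i$ and the quantization contribute errors of at most $LM\Delta$ and $2\Delta$. Thus, on frame $k$,

$$\dot{\bar q}_i\in f_i(x(k\Delta))+a_i^k+W_i+B(\eta'+4LM\Delta). \tag{6}$$

*Step 2: mute agents reduce their disturbance.* Let $W_j=D_j-V_j$. At the end of period $r$, agent $j$ recovers from (1) its average disturbance $\bar w^r\in D_j-V_j+B(\eta')$ over that period. It then applies an input $v^{r+1}\in V_j$ with $v^{r+1}+\bar w^r\in D_j+B(\eta')$. The first input is arbitrary.

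Over a frame, the sums of $v^r+\bar w^r$ and of $v^{r+1}+\bar w^r$ differ by at most $2M$. Since $h/\Delta\le\Delta$, on frame $k$ we get

$$\dot{\bar q}_j\in f_j(x(k\Delta))+D_j+B(\eta'+4LM\Delta). \tag{7}$$

*Step 3: the guide.* We define a path $z$, and denote by $u_i$ the input that $\kappa$ prescribes to agent $i$ along $z$. For mute $j$, let $z_j:=\bar q_j$. For audible $i$, fix $a_i^0\in V_i$, write $a_i(t):=a_i^k$ on frame $k$, and let

$$z_i(t):=\bar q_i(t)+\int_0^t(u_i-a_i)\,ds,\qquad a_i^{k+1}:=\frac1\Delta\int_{k\Delta}^{(k+1)\Delta}u_i\,ds\in V_i .$$

These relations determine $z$ by recursion over the frames and the sampling instants of $\kappa$.

Each audible member of $\mathcal H_i$ has all its neighbors in $\mathcal H_i$, and the guide of a mute member depends only on its own samples. Hence $a_i^k$ is a function of $q_j^0,\dots,q_j^k$, $j\in\mathcal H_i$. Agent $i$ knows these points when it needs $a_i^k$, so the controller is well defined.

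*Step 4: the guide is a run of $\kappa$.* For audible $i$ we have $\int_0^{k\Delta}(u_i-a_i)\,ds=\Delta(a_i^k-a_i^0)$, so that $|z_i-\bar q_i|\le4M\Delta$. It follows that $\|z(t)-x(s)\|\le5M\Delta$ whenever $s$ and $t$ lie in the same frame. For audible $i$, (6) now gives

$$\dot z_i-f_i(z)-u_i\in W_i+B(\eta'+9LM\Delta)\subset W_i+B(\eta).$$

For mute $j$, the same inclusion follows from (7), because $D_j-u_j(t)\subset W_j$. Also, $z(0)$ is within $\eta'+\Delta^2\le\eta$ of $\Omega$. Thus $z$ is an $\eta$-run of $\kappa$.

Every path within $\eta'$ of $x$ is within $\eta'+5M\Delta\le\eta$ of $z$, and therefore belongs to $\Phi$. Finally, apply Proposition 1(ii) with the largest step $\delta$ that divides $h$ and satisfies $4LM\delta\le\eta'$. This step does not depend on $\kappa$ or $\Phi$, and it has the stated size. ∎

### 5.2 Acyclic Networks

**Theorem 2 (Completeness for Every Type).** *Let Assumption 1 hold, let the graph have no directed cycle, and let the types be arbitrary. For each $\eta\in(0,1]$, the model $TS(\delta)$ is $\eta$-complete for a step $\delta$ that is computable from $N,n,L,M,T$, an upper bound on $R$, and a positive lower bound on $\eta$.*

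The proof is given in the Appendix. It builds each agent's guide from that agent's own quantized samples, so that all its observers can reproduce the guide. The resulting bound on $1/\delta$ is a tower of exponentials.

## 6 Undecidability and the Dichotomy

Throughout Sections 6.1–6.3, $(V,W)$ is a fixed jammable type.

### 6.1 The Cost of Jamming

By (3), the disturbance can make any two inputs produce the same velocity. The next lemma, proved in the Appendix, shows that for a suitable pair of inputs it must give up speed in a fixed direction to do so.

**Lemma 1 (Jamming Functional).** *There are an affine function $\varphi:\mathbb R^n\to\mathbb R$ with rational coefficients, points $w^*\in W$ and $v^0,v^1\in V$, and a rational $\eta_0\in(0,1]$ such that*

*(a) $\varphi(v+w^*)\ge8$ for all $v\in V$;*

*(b) there is a Borel map $y:V\times V\to\mathbb R^n$ with $y(v,v')\in(v+W)\cap(v'+W)$ and $\varphi(y(v,v'))\ge0$;*

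*(c) $\varphi\le1$ on $(v^0+W+B(\eta_0))\cap(v^1+W+B(\eta_0))$.*

Fix an integer $\Gamma\ge8$ that bounds $\varphi$ from above on $V+W+B(1)$, and put $\rho:=1/\Gamma$.

### 6.2 The Network and Its Task

A *link* consists of two agents $A_0,A_1$ of the undisturbed type and two *relays* $J_0,J_1$ of type $(V,W)$. For $a\in\{0,1\}$, the only neighbor of $A_a$ is $J_a$, and the only neighbor of $J_a$ is $A_{1-a}$. A link is thus the cycle

$$A_0\to J_1\to A_1\to J_0\to A_0 .$$

The network has two links, the second marked with primes. It has four further agents $C_{ab}$, $a,b\in\{0,1\}$, of the undisturbed type, and the neighbors of $C_{ab}$ are $A_a$ and $A'_b$.

We take $f_i=0$ for all twelve agents, and $T=1$. The agents $A_a$ and $A'_b$ start independently at $2e_1$ or $-2e_1$, and the others start at zero. This defines $\Omega$.

We reduce from the following *path homotopy problem*. An instance is a finite simplicial complex $\mathcal K$ of dimension at most two with vertices $1,\dots,m$, two distinct vertices $\nu_0,\nu_1$, and two simple edge paths $P_0,P_1$ from $\nu_0$ to $\nu_1$. The instance is *positive* if $P_0$ and $P_1$ are homotopic with fixed endpoints.

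This problem is undecidable, because the word problem for finitely presented groups is undecidable (Novikov–Boone, see [23, Ch. 12]). Indeed, attach an annulus to the presentation complex along a given word, triangulate, and split the free boundary circle into two arcs. The arcs are homotopic exactly when the word is trivial.

Given an instance, we read a state $x$ of the network as follows.

- The *bit* of an agent $A\in\{A_0,A_1,A_0',A_1'\}$ is $1$ if $e_1\cdot x_A>0$, and $0$ otherwise.
- The *label* of $C_{ab}$ is the element of $\{1,\dots,m\}$ closest to $\lceil m\Gamma\,e_1\cdot x_{C_{ab}}\rceil$.
- A link is *live* if its relays satisfy $\varphi(x_{J_0})+\varphi(x_{J_1})\ge8$.

The target $X$ contains all states at which some link is not live. A state at which both links are live belongs to $X$ if and only if the set of the four labels is a simplex $\sigma$ of $\mathcal K$ and, for $c=0,1$,

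$$\begin{aligned}&\text{if }A_0,A_1\text{ both have bit }c,\text{ then }\sigma=\{\nu_c\};\\ &\text{if }A'_0,A'_1\text{ both have bit }c,\text{ then }\sigma\text{ is a vertex or an edge of }P_c.\end{aligned} \tag{8}$$

Thus $X$ is a Boolean combination of rational half-spaces, computable from the instance. Choose a rational $\eta>0$ with

$$\eta\le\eta_0,\qquad 4\eta|\nabla\varphi|\le1,\qquad 6m\eta<\rho. \tag{9}$$

### 6.3 What a Link Can and Cannot Achieve

The agents of a live link can agree on a number to any precision, provided they sample fast enough. The proof is in the Appendix.

**Lemma 2 (Approximate Agreement).** *For each integer $r\ge1$, there are an integer $S$, a period $h$ that divides $\rho$ and satisfies $(S+1)h\le\rho$, and sample-and-hold laws for a link on $[0,1-2\rho]$ with the following properties. Along every $\eta$-run, $A_a$ holds at time $1-2\rho$ a value $\xi_a\in[0,1]\cap2^{-S}\mathbb Z$. If both initial bits are $c$, then $\xi_0=\xi_1=c$. Moreover, whatever the inputs after time $1-2\rho$,*

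$$\int_0^1\big(\varphi(\dot x_{J_0})+\varphi(\dot x_{J_1})\big)\,dt\ge7\quad\Longrightarrow\quad|\xi_0-\xi_1|\le2^{-r}. \tag{10}$$

The next lemma rules out exact agreement. A *link run* is a trajectory of the four agents of a link along a $0$-run. Two link runs are *$a$-adjacent* if they agree on both $A_a$ and $J_a$, and *adjacent* if this holds for some $a\in\{0,1\}$.

**Lemma 3 (Chain of Live Runs).** *For every controller there are link runs $\omega_0,\dots,\omega_\ell$, all live at time $1$, such that consecutive runs are adjacent, $\omega_0$ has bits $(0,0)$, and $\omega_\ell$ has bits $(1,1)$.*

**Proof.** By induction on $k$, we construct a chain of adjacent link runs on $[0,s_k]$, with the stated end bits, all of which satisfy

$$\varphi(\dot x_{J_0})+\varphi(\dot x_{J_1})\ge8\quad\text{almost everywhere}. \tag{11}$$

For $k=0$, take the initial states with bits $(0,0)$, $(0,1)$ and $(1,1)$.

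Given a chain on $[0,s_k]$, each of its runs determines all four inputs on $[s_k,s_{k+1})$. Let $\omega^+$ be the extension of $\omega$ in which both relays receive the disturbance $w^*$.

Let $\omega$ and $\tilde\omega$ be consecutive and $a$-adjacent, and let $v(\cdot)$ and $\tilde v(\cdot)$ be the next inputs of $J_a$ in these two runs. Define extensions $\omega^\circ$ and $\tilde\omega^\circ$ in which $J_{1-a}$ receives $w^*$, while $J_a$ moves with velocity $y(v(t),\tilde v(t))$. By Lemma 1(a),(b), all these extensions are admissible and satisfy (11).

The runs $\omega^+$ and $\omega^\circ$ can differ only in $J_a$, so they are $(1-a)$-adjacent. The same holds for $\tilde\omega^\circ$ and $\tilde\omega^+$. In $\omega^\circ$ and $\tilde\omega^\circ$, agent $A_a$ has the same observations up to $s_k$ and hence the same input, and $J_a$ has the same velocity. These two runs are therefore $a$-adjacent.

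Concatenating the segments $\omega^+,\omega^\circ,\tilde\omega^\circ,\tilde\omega^+$ gives the next chain. Since $\varphi$ is affine and the relays start at zero, integrating (11) over $[0,1]$ shows that the final runs are live. ∎

**Theorem 3 (Reduction).** *Let $(V,W)$ be any jammable type, and consider the network above with the specification $x(1)\in X$. If the instance is positive, some sample-and-hold controller enforces the specification with margin $\eta$. Otherwise, no controller enforces it with margin $0$.*

**Proof.** Suppose first that the instance is positive. Then there is a continuous map $H:[0,1]^2\to|\mathcal K|$ with $H(c,\cdot)=\nu_c$ and $H(\cdot,c)\in|P_c|$ for $c=0,1$. Choose $r$ such that the barycentric coordinates of $H$ change by less than $1/3$ when each argument changes by at most $2^{-r}$. Let $g(\xi,\xi')$ be a vertex whose coordinate at $H(\xi,\xi')$ is at least $1/3$.

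Both links run the laws of Lemma 2. During $[1-2\rho,1-\rho]$, the agents $A_a$ and $A'_b$ send the $S+1$ bits of their values through the inputs $\pm e_1$, one bit per period. Since $\eta<1$, the sign of the displacement along $e_1$ reveals each bit. Agent $C_{ab}$ applies zero input until time $1-\rho$. It then applies $\frac{\nu-1/2}{m}e_1$, where $\nu=g(\xi_a,\xi'_b)$.

Let $x$ be an $\eta$-run and let $\|\hat x-x(1)\|\le\eta$. We show that $\hat x\in X$. The bits at $\hat x$ are the initial bits, because $1+3\eta<2$. The first coordinate of $\hat x_{C_{ab}}$ is within $3\eta<\rho/(2m)$ of $(\nu-1/2)\rho/m$, so the label of $C_{ab}$ is $g(\xi_a,\xi_b')$.

We may assume that both links are live at $\hat x$. Each relay $J$ satisfies

$$\int_0^1\varphi(\dot x_J)\,dt=\varphi(x_J(1)-x_J(0))\ge\varphi(\hat x_J)-2\eta|\nabla\varphi|.$$

By (9) and (10), we get $|\xi_0-\xi_1|\le2^{-r}$ and $|\xi'_0-\xi'_1|\le2^{-r}$. Hence all four labels have positive coordinates at $H(\xi_0,\xi'_0)$. They therefore form a face of the smallest simplex containing this point, and the boundary values of $H$ give (8).

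Conversely, suppose that some controller enforces the specification with margin $0$. Lemma 3 gives chains $\omega_0,\dots,\omega_\ell$ and $\omega'_0,\dots,\omega'_\ell$ for the two links, where we repeat runs if necessary to equalize the lengths.

The links do not interact, so each pair $(\omega_k,\omega'_l)$ extends to a unique $0$-run of the network. At time $1$ both links are live and the bits are unchanged. The final labels therefore form a simplex $\sigma_{kl}$ that satisfies (8). The label of $C_{ab}$ depends only on the trajectories of $A_a$ and $A'_b$.

Put $\omega_{-1}:=\omega_0$ and $\omega_{\ell+1}:=\omega_\ell$. For $0\le k\le\ell+1$, choose $a(k)$ such that $\omega_{k-1}$ and $\omega_k$ are $a(k)$-adjacent. Define $b(l)$ in the same way for the second link. Then $C_{a(k)b(l)}$ has the same label $g_{kl}$ in the four runs formed from $\omega_{k-1}$ or $\omega_k$ and from $\omega'_{l-1}$ or $\omega'_l$. Consequently,

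$$g_{kl},\ g_{k+1,l},\ g_{k,l+1},\ g_{k+1,l+1}\in\sigma_{kl},\qquad0\le k,l\le\ell .$$

Bilinear interpolation on each unit square thus extends $(k,l)\mapsto g_{kl}$ to a continuous map $[0,\ell+1]^2\to|\mathcal K|$.

By (8), this map sends the left side to $\nu_0$, the right side to $\nu_1$, the bottom into $|P_0|$, and the top into $|P_1|$. Every path from $\nu_0$ to $\nu_1$ within the arc $|P_c|$ is homotopic to $P_c$ with fixed endpoints. Hence the instance is positive. ∎

### 6.4 The Dichotomy

Let $\mathcal T$ be a finite list of semialgebraic types in $\mathbb R^n$. An instance of *robust synthesis over $\mathcal T$* consists of

- a graph and a type from $\mathcal T$ for each agent;
- semialgebraic couplings, with constants $L,M$ satisfying (2);
- a horizon $T$, a compact semialgebraic set $\Omega$, a semialgebraic target $X$, and a rational $\eta\in(0,1]$.

An algorithm *solves* the problem if it answers "yes" whenever some controller enforces $x(T)\in X$ with margin $\eta$, and "no" whenever none enforces it with margin $0$. In the remaining cases either answer is allowed.

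**Theorem 4 (Dichotomy).** *Suppose that $\mathcal T$ contains the undisturbed type. Then robust synthesis over $\mathcal T$ can be solved by an algorithm if and only if $\mathcal T$ contains no jammable type. Its restriction to acyclic graphs can be solved for every $\mathcal T$.*

**Proof.** If $\mathcal T$ contains a jammable type, then by Theorem 3 an algorithm would decide the path homotopy problem.

Otherwise, or if the graph is acyclic, compute $\delta$ from Theorem 1 or Theorem 2. The first-order theory of the reals is decidable [24]. We can therefore compute the action nets, the transitions (4), the initial states, and the final states whose $M\delta$-neighborhood lies in $X$.

There are finitely many strategies. Answer "yes" if and only if one of them wins. This answer is correct by $\eta$-completeness and Proposition 1(i). ∎

In the jammable case, therefore, no algorithm can produce correct and complete finite models of any effectively solvable kind. The next result locates the obstruction and shows that it does not require a complicated task.

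**Corollary 1 (Uncomputable Time Step and a Fixed Task).** *Let $(V,W)$ be semialgebraic and jammable.*

*(i) For each positive instance in Theorem 3, some $TS(\delta)$ has a winning strategy. The least such $1/\delta$ is not bounded by any computable function of the instance.*

*(ii) Add a thirteenth agent of the undisturbed type, whose coupling is part of the instance. Then robust synthesis is undecidable for the fixed task $e_2\cdot x_{13}(1)\le1$.*

**Proof.** (i) The first claim follows from Theorem 3 and Proposition 1(ii). Given a computable bound, we could test all steps up to it and thereby decide the path homotopy problem.

(ii) Recall that $n\ge2$. Let $x$ denote the state of the first twelve agents, let $M$ be their constant in (2), and put $\theta:=\eta/(6M)$. Let $\chi$ be the continuous function that equals $0$ up to $1-2\theta$, equals $1$ from $1-\theta$ on, and is affine in between. Put

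$$\psi(x):=\max\{0,\ \eta/2-{\rm dist}(x,X^c)\}.$$

Agent 13 starts at zero, measures all other agents, is measured by none, and has the coupling

$$f_{13}:=\frac6\theta\,e_1+\frac{24}{\eta\theta}\,\chi\Big(\frac\theta6\,e_1\cdot x_{13}\Big)\psi(x)\,e_2 .$$

This function is bounded, Lipschitz and semialgebraic. Along every run, the argument of $\chi$ is within $\theta/2$ of $t$.

For a positive instance, use the controller of Theorem 3 and $v_{13}=0$. Every $\eta$-run has ${\rm dist}(x(1),X^c)\ge\eta$, so $\psi(x(t))=0$ for $t\ge1-3\theta$. Before that time, $\chi=0$. Thus $e_2\cdot x_{13}(1)\le2\eta\le1-\eta$.

For any other instance, every controller has a $0$-run with $x(1)\notin X$. On $[1-\theta/2,1]$ this run has $\chi=1$ and $\psi\ge\eta/4$. Hence $e_2\cdot x_{13}(1)\ge3-1>1$. ∎

**Remark 1.** The margin in Definition 1 concerns the dynamics, the initial states and the task. Measurements are exact, as in [1], and this matters for undecidability.

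Suppose that $\kappa$ retains its margin when each agent's records of its neighbors carry arbitrary continuous errors of size up to $\eta$. Omit Steps 1 and 2 in the proof of Theorem 1, and let every agent hold $a_i^k$ throughout frame $k$. Define $z_i$ as for audible agents, computing $u_i$ from $z_i$ and the $\bar q_j$, $j\in\mathcal N_i$. Since $|z_j-\bar q_j|\le4M\Delta\le\eta$, Step 4 applies with $\eta'=\eta/4$.

Relative to such controllers, the models $TS(\delta)$ are therefore complete for all types and graphs. Undecidability concerns the case in which the sensing precision, like the sampling rate, is left to the designer.

## 7 Example

Let $n=2$, and let $V=B(v_{\max})$ with $v_{\max}>0$, as in [1]. Three common disturbance sets are classified as follows.

| Disturbance set $W$ | Mute | Jammable | Audible |
|---|---|---|---|
| Disk of radius $d$ | $v_{\max}\le d$ | never | $v_{\max}>d$ |
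| Square $[-d,d]^2$ | never | $v_{\max}\le d$ | $v_{\max}>d$ |
| Ellipse with semi-axes $d_1>d_2$ | $v_{\max}\le d_2^2/d_1$ | $d_2^2/d_1<v_{\max}\le d_2$ | $v_{\max}>d_2$ |

The last column compares widths. A disk is not a summand of a square, because a sum with a disk has no corners. It is a summand of the ellipse exactly when its radius is at most the least radius of curvature, which is $d_2^2/d_1$.

Theorem 1 therefore covers the agents of [1] under arbitrary Euclidean disturbance bounds, subject to Assumption 1. The last row shows that decidability is not monotone in the actuation. As $v_{\max}$ grows, robust synthesis over this type and the undisturbed type is first decidable, then undecidable, and then decidable again.

For the square with $v_{\max}=d=1$, the data of Lemma 1 can be taken as

$$\varphi(y)=14(y_1+y_2),\quad w^*=(1,1),\quad v^0=-e_1,\quad v^1=-e_2,\quad y(v,v')=0,\quad\eta_0=\tfrac1{28}.$$

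The disturbance can hide the input by holding the relay still. If instead it moves the relay so that $y_1+y_2>0$, then one coordinate increases, which excludes one of the inputs $-e_1,-e_2$. The final position of the relay thus certifies that many bits were delivered, although the agent that originated them does not know which.

## 8 Conclusions and Future Work

For forward complete networks with additive inputs and disturbances and exact neighbor measurements, we characterized the agent types that admit computable complete abstractions over a finite horizon on all directed graphs. Audible and mute agents need only a polynomially small time step. A single jammable type, combined with undisturbed agents, makes robust synthesis undecidable, and this phenomenon requires cycles in the graph.

The positive results bound the resolution of the models, while the strategy itself is found by exhaustive search. We do not know whether the tower in Theorem 2 is necessary, whether undecidability persists on undirected graphs, or how the classification changes for randomized controllers.

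## Appendix

This appendix contains the proofs of Lemmas 1 and 2 and of Theorem 2.

**Proof of Lemma 1.** The support function of $W$ is differentiable almost everywhere. Hence, for a dense set of vectors $p$, the function $p\cdot w$ has a unique maximizer $w_p$ on $W$. For such $p$, let $v_p$ minimize $p\cdot v$ on $V$, and put

$$\beta(p):=p\cdot(v_p+w_p),\qquad\alpha(p):=\inf_{v,v'\in V}\ \max\{p\cdot y:\ y\in(v+W)\cap(v'+W)\}.$$

The intersections are nonempty by (3).

Suppose that $\alpha(p)\ge\beta(p)$ for all these $p$. The only point of $v_p+W$ with $p\cdot y\ge\beta(p)$ is $v_p+w_p$. Taking $v=v_p$ and an arbitrary $v'$, we see that this point belongs to the compact convex set

$$D:=\bigcap_{v'\in V}(v'+W).$$

Thus $w_p\in D-V\subset W$. The support functions of $D-V$ and $W$ agree on a dense set, so $W=D-V$. The type is then mute, a contradiction.

Hence $\alpha:=\alpha(p)<\beta:=\beta(p)$ for some $p$. Let $w^*:=w_p$ and

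$$\varphi_0(y):=\tfrac14+8\,\frac{p\cdot y-\alpha}{\beta-\alpha}.$$

Then $\varphi_0(v+w^*)\ge8+\frac14$ on $V$, and each intersection in (3) contains a point with $\varphi_0\ge\frac14$.

Choose $v^0,v^1$ such that $\varphi_0<\frac12$ on $(v^0+W)\cap(v^1+W)$. By compactness, $\varphi_0\le\frac34$ on the set in (c) for a small enough rational $\eta_0$. Let $\varphi$ be a rational affine function within $\frac14$ of $\varphi_0$ on $V+W+B(1)$. Then (a) and (c) hold, and (b) follows by Borel selection. ∎

**Proof of Lemma 2.** Divide $[0,1-2\rho]$ into $S:=4r(\Gamma-2)$ blocks of length $\rho/(4r)$. Let $h$ divide the block length and satisfy $8S(S+1)h\le\rho$.

Call a period *clear* for a relay if its average velocity $y$ over that period satisfies $\varphi(y)>1$. Both the relay and its observer know which periods are clear. If the relay applies $v^c$, then $y\in v^c+W+B(\eta)$. By Lemma 1(c), the observer can therefore identify $c$ in every clear period.

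Initially, $\xi_a$ is the bit of $A_a$. Each block proceeds as follows, for $a=0,1$ simultaneously.

1. In the first $S+1$ periods, $A_{1-a}$ sends the $S+1$ bits of $2^S\xi_{1-a}$ to $J_a$ through the inputs $\pm e_1$. Meanwhile, $J_a$ applies $v^0$.
2. The relay $J_a$ forwards these bits in order. It sends a bit $c$ by applying $v^c$ until a clear period occurs. After the last bit it applies $v^0$.
3. At the end of the block, if $A_a$ has received all the bits, it replaces $\xi_a$ by the mean of its own value and the received value. Otherwise it keeps $\xi_a$.

After $k$ blocks, the values are multiples of $2^{-k}$ and lie between the two initial bits. The distance $|\xi_0-\xi_1|$ never increases. It shrinks by a factor of at least two in each *successful* block, meaning a block in which at least one relay finishes.

Assume the premise of (10). Let $\tau$ be the total duration of the clear periods in $[0,1-2\rho]$, summed over both relays. The interval $[1-2\rho,1]$ contributes at most $4\rho\Gamma=4$ to the integral. The earlier periods that are not clear contribute at most $2$. Hence $7\le6+\Gamma\tau$, that is, $\tau\ge\rho$.

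An unsuccessful block contributes at most $4(S+1)h$ to $\tau$, so all such blocks together contribute at most $\rho/2$. A successful block contributes at most $\rho/(2r)$. There are therefore at least $r$ successful blocks, which proves (10). ∎

**Proof of Theorem 2.** Let $\kappa$ enforce $\Phi$ with margin $\eta$. Number the agents so that $\mathcal N_i\subset\{1,\dots,i-1\}$, and choose a step $\lambda$ with $20LMN\lambda\le\eta$. We define laws on $[0,T+1]$ and consider their $\eta/4$-runs on this interval. Every such run on $[0,T]$ extends to one on $[0,T+1]$.

By induction on $i$, we construct a sample-and-hold law for agent $i$ with period $\delta_i$, and a rule that assigns a guide $z_i:[0,T]\to\mathbb R^n$ to the trajectory $x_i$. Over all $\eta/4$-runs, they will satisfy the following.

- **(G1)** At most $S_i$ different guides occur, and $z_i|_{[0,t]}$ is determined by $x_i|_{[0,t+i\lambda]}$.
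- **(G2)** The guide is $M$-Lipschitz, and $|z_i(t)-x_i(t)|\le3MN\lambda$ on $[0,T]$.
- **(G3)** $\dot z_i\in f_i(z)+u_i+W_i+B(\eta)$, where $u_i$ is the input that $\kappa$ prescribes along the guides.

The numbers $\delta_i$ and $S_i$ will be computable from the data in the theorem.

These properties imply the theorem. By (G2) and (G3), $z$ is an $\eta$-run of $\kappa$, and every path within $\eta/4$ of $x$ is within $\eta$ of $z$. The new controller thus has margin $\eta/4$. Proposition 1(ii) then applies to any step that divides all the $\delta_i$ and is at most $\eta/(16LM)$.

*Construction.* Let $\Theta$ be the set of tuples of possible guides of the neighbors of $i$. It is a singleton if there are no neighbors, and it has at most $S:=\prod_{j\in\mathcal N_i}S_j$ elements. Let $\theta^*\in\Theta$ be the tuple that occurs in the run. Choose a step $\delta=\delta_i$ that divides $\lambda$ and satisfies

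$$(S+2)\delta\le\lambda,\qquad5T\delta\le\lambda^2 .$$

Put $t_r:=(i-1)\lambda+(r+1)\delta$. Stage $r$ occupies the interval $[t_r,t_{r+1}]$. Before and after the stages, the agent holds a fixed input.

The agent maintains a time $\tau$, its guide on $[0,\tau]$, and a set of candidates $\Theta'\subset\Theta$. Initially $\tau=0$, $z_i(0)=[x_i(0)]_\delta$ and $\Theta'=\Theta$. The stages end when $\tau=T$.

At stage $r$, let $p_r:=[x_i(t_r)]_\delta-z_i(\tau)$. A *prescription* is a map $\pi:\Theta'\to V_i$ such that $\pi(\theta)$ depends only on $\theta|_{[0,\tau+\delta]}$. Define

$$F_\theta(\pi):=f_i(z_i(\tau),\theta(\tau))+\pi(\theta)+W_i+B(\eta/2),\qquad Y(\pi):=\bigcap_{\theta\in\Theta'}F_\theta(\pi).$$

If $Y(\pi)=\emptyset$ for some prescription, the agent selects such a $\pi$. Otherwise it selects $\pi$ with

$$\max_{y\in Y(\pi)}p_r\cdot y\le\mu+\delta,\qquad\text{where }\ \mu:=\inf_{\pi'}\max_{y\in Y(\pi')}p_r\cdot y .$$

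All selections follow fixed rules that use only $p_r$ and the maintained data.

During the stage the agent applies $\pi(\theta^*)$. It knows this value by (G1) for its neighbors, since $\tau\le r\delta$ gives $t_r\ge\tau+\delta+(i-1)\lambda$. At the end of the stage it computes

$$y_r:=\big([x_i(t_{r+1})]_\delta-[x_i(t_r)]_\delta\big)/\delta$$

and deletes every candidate $\theta$ with $y_r\notin F_\theta(\pi)$.

If a candidate is deleted, the stage is a *stall*, and $\tau$ and the guide are unchanged. There are at most $S$ stalls.

Otherwise $y_r\in Y(\pi)$. By the selection rule, all the sets $Y(\pi')$ are then nonempty, and $p_r\cdot y_r\le\mu+\delta$. The agent extends its guide over $[\tau,\tau+\delta]$ as follows. For each $t$ in this interval, let $\pi_t(\theta)$ be the input at time $t$ that $\kappa$ prescribes to agent $i$ for the histories $(z_i,\theta)$. Then $\pi_t$ is a prescription. Using a Borel selection, choose

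$$\dot z_i(t)\in Y(\pi_t)\quad\text{with}\quad p_r\cdot\dot z_i(t)\ge\mu. \tag{12}$$

This defines $z_i$ by recursion over the sampling instants of $\kappa$. The agent then increases $\tau$ by $\delta$.

*Estimates.* We argue by induction on $r$, assuming that $\theta^*$ has not been deleted before stage $r$. The bound on the number of stalls gives

$$t_{r+1}-\tau\le(i-1)\lambda+(S+2)\delta\le i\lambda. \tag{13}$$

We have $|p_0|\le Mt_0$, and both $y_r$ and $\dot z_i$ have norm at most $M$. A stall increases $|p_r|$ by at most $M\delta$. At any other stage, (12) gives

$$|p_{r+1}|^2\le|p_r|^2+2\delta^2+4M^2\delta^2\le|p_r|^2+5M^2\delta^2,$$

and there are at most $T/\delta$ such stages. Using $\sqrt{(a+\sqrt b)^2+c}\le a+\sqrt{b+c}$ for $a,b,c\ge0$, we obtain

$$|p_r|\le Mt_0+MS\delta+M\sqrt{5T\delta}\le2MN\lambda. \tag{14}$$

For $s\in[t_r,t_{r+1}]$ and $j\in\bar{\mathcal N}_i$, it follows that $|x_j(s)-z_j(\tau)|\le4MN\lambda$. For $j=i$ this is a consequence of (14), and for the neighbors it follows from (G2) and (13). Averaging (1) over the stage therefore gives

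$$y_r\in f_i(z_i(\tau),\theta^*(\tau))+\pi(\theta^*)+W_i+B(\eta/4+2\delta+4LMN\lambda)\subset F_{\theta^*}(\pi).$$

So $\theta^*$ is never deleted. In particular, (12) gives $\dot z_i(t)\in F_{\theta^*}(\pi_t)$ with $\pi_t(\theta^*)=u_i(t)$. Since $LM\delta\le\eta/2$, this proves (G3).

If $z_i(t)$ is defined at stage $r$, then $\tau\le t\le t_r$. By (13) and (14),

$$|z_i(t)-x_i(t)|\le M(t_r-\tau)+|p_r|+\delta^2\le3MN\lambda,$$

which proves (G2).

Finally, the guide is a function of $[x_i(0)]_\delta$ and the samples $[x_i(t_r)]_\delta$ alone. By (13), it is determined with delay at most $i\lambda\le1$. There are at most $(T+1)/\delta+2$ samples, and each is the reference point of a cell that meets $B(R+1+M(T+1))$. Counting the possible sequences gives a computable $S_i$, which proves (G1). ∎
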